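# How Low Is the Rank of a Low Rank and Differential Smoothness Reconstruction?

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Low Rank and Differential Smoothness method (LRDS) recovers a spatio-temporal signal by combining a nuclear norm penalty with a smoothness penalty on temporal differences. We ask what rank its output has. Suppose that the data matrix is completely observed, has rank at most $r$, and has norm at most $\rho\ge2$ times the nuclear norm weight. Let $\kappa$ bound the condition number of the quadratic part of the objective. We prove that the largest possible rank of the output is $(1+o(1))\,r\pi^{-2}\ln\kappa\,(\ln\rho+\frac14\ln\kappa)$ as $\kappa\to\infty$, uniformly in $r$ and $\rho$. The earlier bounds we know of either require a near isometry or grow polynomially with $\kappa$. The same order holds under noise whose norm is at most a fixed fraction, less than one, of the nuclear norm weight. With missing entries, we prove a polylogarithmic bound divided by the stability constant of the mask, provided that the weight dominates the noise and the irregularity of the mask. For complete data, the factored problem has no spurious second-order critical point once its width exceeds our rank bounds.**

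***Index Terms*—spatio-temporal signal, differential smoothness, nuclear norm, solution rank, Zolotarev number**

## I. Introduction

### A. Motivation

A spatio-temporal signal recorded at $N$ sites and $M$ time instants is a matrix $X\in\mathbb R^{N\times M}$. Mao, Qiu, Li, and Gu [1] recover it from observations $Y$ on a binary mask $J$ by solving

$$\min_X\ \tfrac12\|J\circ X-Y\|_F^2+\tfrac\alpha2\operatorname{tr}(D^{\mathsf T}X^{\mathsf T}LXD)+\mu\|X\|_*, \tag{1}$$

where $L$ is a graph Laplacian and $D$ takes temporal differences. The second term expresses the differential smoothness of [2]. The third is meant to make the minimizer $X^*$ low-rank.

The two penalties act on the rank in opposite directions. Suppose that no entry is missing. If $\alpha=0$, then $X^*$ is obtained by singular value thresholding, and its rank is at most that of $Y$. If $\mu=0$, then $X^*$ solves a Stein equation and can have full rank even when $Y$ has rank one. This paper determines what happens when both penalties are present. The answer governs the storage needed for $X^*$ and the width needed by a factored solver.

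### B. Related Works

The analysis in [1] bounds the recovery error and does not address the rank of $X^*$. McRae [3] bounds the rank of a nuclear norm regularized least squares solution by $1.1r$, where $r$ is the true rank. This requires small noise and a restricted isometry constant of at most $1/16$. Bachmayr and Schneider [4, Lemmas 4.1 and 4.3] treat soft-thresholded fixed points of general contractions. Their estimates apply to (1) and give a rank bound that is polynomial in the condition number $\kappa$. Landscape guarantees for factored problems likewise depend on the condition number or a restricted version of it [6], [7]. The overparameterization required in [6] is quadratic in $\kappa$.

For $\mu=0$ and complete data, Beckermann and Townsend [5] show that the solution is within relative error $\epsilon$ of a matrix of rank about $r\pi^{-2}\ln\kappa\ln(1/\epsilon)$. Their inequality is one of our tools. It concerns a linear equation, whereas the optimality condition for $\mu>0$ is nonlinear and its subgradient term need not have low rank.

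### C. Contributions

We find the worst-case rank for complete low-rank data, including the leading constant (Theorem 1). Besides a term analogous to the bound of [5], it contains a term $r\ln^2\kappa/(4\pi^2)$ that does not depend on the size of the data. Thus rank-one data with $\|Y\|\le2\mu$ can produce outputs of unbounded rank.

The main observation is that the numbers $\sqrt{\sigma_i(\sigma_i+\mu)}$, formed from the nonzero singular values of $X^*$, are the singular values of a solution to a Stein equation with a low-rank right-hand side. This correspondence can be localized, which gives the upper bound. It can also be reversed, which gives the lower bound.

Section II collects preliminaries, and Section III proves Theorem 1. Section IV gives upper bounds for noisy and incomplete data. Section V treats the factored problem, Section VI compares related models, and Section VII concludes.

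## II. Preliminaries

### A. Notation

Let $\alpha\ge0$, $\mu>0$, and $M\ge2$. The matrix $T=DD^{\mathsf T}$ is the Laplacian of the path on $M$ vertices, so $1\le\|T\|\le4$. Here $\|\cdot\|$ is the spectral or Euclidean norm, and $\|\cdot\|_\infty$ is the largest absolute row sum. Throughout,

$$\kappa\ge\max\{e,\ 1+\alpha\|L\|\|T\|\},\qquad \ell=\ln\kappa .$$

The second entry of the maximum is the condition number of $X\mapsto X+\alpha LXT$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants, which may change between occurrences. The data are *complete* if $J=\mathbf 1\mathbf 1^{\mathsf T}$.

### B. The Reduced Equation

A matrix $X$ minimizes (1) if and only if

$$J\circ X+\alpha LXT+\mu Z=J\circ Y\quad\text{for some }Z\in\partial\|X\|_* . \tag{2}$$

For complete data the minimizer is unique, and by scaling we may take $\mu=1$. Let $X^*=U\Sigma V^{\mathsf T}$ be a compact singular value decomposition, with $\Sigma$ of size $k$. Since $U^{\mathsf T}ZV=I$, condition (2) gives the *reduced equation*

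$$\Sigma+I+A\Sigma B=W, \tag{3}$$

where $A=\alpha U^{\mathsf T}LU$, $B=V^{\mathsf T}TV$, and $W=U^{\mathsf T}YV$.

Our upper bounds for (3) use only that $\Sigma$ is a positive diagonal matrix, that $A,B\succeq0$, and that $\|A\|\|B\|\le\kappa-1$. If $W=W_0+W_1$ with $\|W_1\|\le1$, the inner product of (3) with $\Sigma$ gives

$$\|\Sigma\|_F\le\|W_0\|_F. \tag{4}$$

### C. Singular Values of Stein Solutions

**Lemma 1** (Beckermann and Townsend)**.** *Let $A,B\succeq0$, and suppose that $G+AGB$ has rank at most $r$. Then for all $i,n\ge1$,*

$$\sigma_{i+nr}(G)\le4\exp\Big(-\frac{\pi^2n}{\ln(16(1+\|A\|\|B\|))}\Big)\,\sigma_i(G).$$

*Proof.* Suppose that $B$ is invertible. Then $AG-G(-B^{-1})$ has rank at most $r$. The spectra of $A$ and $-B^{-1}$ lie in disjoint intervals with cross-ratio $\gamma\le1+\|A\|\|B\|$. By [5, Theorem 2.1], $\sigma_{i+nr}(G)/\sigma_i(G)$ is at most the $n$th Zolotarev number of these intervals. By the proof of [5, Corollary 4.2], that number is at most $4\exp(-\pi^2n/\ln(16\gamma))$.

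For singular $B$, keep the right-hand side fixed, replace $B$ by $B+\epsilon I$, and let $\epsilon\to0$. The solution varies continuously because $G\mapsto G+AGB$ is positive definite. □

## III. Rank Analysis for Complete Data

Let $\mathcal R(r,\kappa,\rho)$ be the supremum of $\operatorname{rank}X^*$ over all graphs, dimensions, and parameters with $1+\alpha\|L\|\|T\|\le\kappa$, and over all complete data with $\operatorname{rank}Y\le r$ and $\|Y\|\le\rho\mu$. Set

$$\mathcal R_0=\frac r{\pi^2}\,\ln\kappa\,\Big(\ln\rho+\frac14\ln\kappa\Big).$$

**Theorem 1.** *For all $r\ge1$, $\rho\ge2$, and $\kappa\ge e$,*

$$\Big|\frac{\mathcal R(r,\kappa,\rho)}{\mathcal R_0}-1\Big|\le\frac C{\sqrt{\ln\kappa}} .$$

*The lower bound already holds for unweighted path graphs with $N$ and $M$ sufficiently large.*

### A. Upper Bound

**Proposition 1.** *If (3) holds with $\operatorname{rank}W\le r$ and $\|W\|\le\rho$, where $\rho\ge2$, then $k\le(1+C/\sqrt\ell)\mathcal R_0$.*

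*Proof.* Select any $k'$ diagonal entries of $\Sigma$ and move them to a leading block $\hat\Sigma$. Partition $A$ and $B$ accordingly, and put

$$\hat A=A_{11},\qquad \hat B=B_{11}-B_{12}B_{22}^{+}B_{21}.$$

Both matrices are positive semi-definite, with norms at most $\|A\|$ and $\|B\|$. Multiply (3) on the left by $[\,I\ \ 0\,]$ and on the right by $\binom{I}{-B_{22}^{+}B_{21}}$. The product of $B$ with the latter matrix is $\binom{\hat B}{0}$. Hence

$$\operatorname{rank}(\hat P+\hat A\hat\Sigma\hat B)\le r,\qquad \hat P=\hat\Sigma+I. \tag{5}$$

Now multiply by $\hat\Sigma^{1/2}$ on the left and by $\hat P^{-1/2}$ on the right. With $\Gamma=(\hat\Sigma\hat P)^{1/2}$, we find that

$$\Gamma+(\hat\Sigma^{1/2}\hat A\hat\Sigma^{1/2})\,\Gamma\,(\hat P^{-1/2}\hat B\hat P^{-1/2})$$

has rank at most $r$. If the selected entries lie in $(u,v]$ with $u>0$, then Lemma 1 with $i=1$ and $n=\lfloor(k'-1)/r\rfloor$ gives

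$$k'\le r+\frac r{\pi^2}\ln\Big(16+\frac{16\kappa v}{1+u}\Big)\ln\Big(4\sqrt{\frac{v(1+v)}{u(1+u)}}\Big). \tag{6}$$

Let $\tau=\sqrt\ell$. We count the diagonal entries of $\Sigma$ in four ranges.

1) By (4), at most $r$ entries exceed $\rho$.

2) The range $(1,\rho]$ is covered by at most $1+\tau^{-1}\ln\rho$ intervals $(e^{j\tau},e^{(j+1)\tau}]$ with $j\ge0$. By (6), each contains at most $r+r\pi^{-2}(\ell+\tau+4)(\tau+2)$ entries.

3) The range $(1/\kappa,1]$ is covered by the intervals $(e^{-(j+1)\tau},e^{-j\tau}]$ with $0\le j<\tau$. The $j$th contains at most $r+r\pi^{-2}(\ell-j\tau+4)(\tau/2+2)$ entries. These bounds sum to $r\ell^2/(4\pi^2)+O(r\ell^{3/2})$.

4) If all selected entries are at most $1/\kappa$, then $\|\hat A\hat\Sigma\hat B\|<1$. The matrix in (5) is then invertible, so $k'\le r$.

Adding the four counts proves the claim. □

### B. Choice of Nodes

The extremal instance is built from a Cauchy matrix whose nodes have a prescribed density on a logarithmic scale. Tapered densities of this kind are familiar in rational approximation [9].

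Fix integers $n\ge2$ and $m\ge0$, and define

$$g(t)=\min\{t,m\},\qquad h(t)=\max\{t-n,\ (t-n)/2\}.$$

**Lemma 2.** *There are $k\ge(nm+n^2/4)/\pi^2$, distinct numbers $t_1,\dots,t_k\ge0$, and distinct numbers $s_1,\dots,s_k\ge0$ with the following properties. Put $a_i=e^{t_i}$, $b_j=e^{s_j}$, and*

$$v_i=\frac{\prod_j(a_i+b_j)}{a_i\prod_{l\ne i}|a_i-a_l|},\qquad w_j=\frac{\prod_i(a_i+b_j)}{b_j\prod_{l\ne j}|b_j-b_l|}.$$

*Then*

1) *$v_i\le n^Ce^{m-h(t_i)}$ and $w_j\le n^Ce^{g(s_j)-m}$;*
2) *the matrix $\Omega_{ij}=e^{-|g(t_i)-g(s_j)|/2}$ has row and column sums at most $n^C$;*
3) *$\sum_jw_j\le3/2$.*

*Proof.* On $[0,n+m]$, the function $g-h$ is 1-Lipschitz, takes values in $[0,n]$, and has integral $nm+n^2/4$. For $q=0,\dots,n+m-1$, set

$$d_q=\Big\lfloor\frac{(g-h)(q)}{\pi^2}\Big\rfloor+2,\qquad \theta_q=\frac{(g+h)(q+1)-(g+h)(q)}2\in\big[\tfrac14,1\big].$$

In the cell $[q,q+1]$, place the $d_q$ pairs

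$$t=q+\frac i{d_q},\qquad s=q+\frac{i+\theta_q}{d_q},\qquad 0\le i<d_q.$$

The total number of pairs is at least $(nm+n^2/4)/\pi^2$. Since $d_q\le2n$, each of the two families is $1/(8n)$-separated.

For property 2, the cells below $m$ contribute a geometric sum of size $O(n)$. The remaining $n$ cells contain $O(n^2)$ nodes.

For property 1, define

$$\Theta(t)=\sum_j\big(\max\{t,s_j\}-\max\{t,t_j\}\big),\qquad \phi_\pm(x)=\pm\ln(1\pm e^{-|x|}).$$

Taking logarithms in the definitions gives

$$\begin{aligned}\ln v_i&=\Theta(t_i)+\sum_j\phi_+(t_i-s_j)+\sum_{l\ne i}\phi_-(t_i-t_l),\\ \ln w_j&=-\Theta(s_j)+\sum_i\phi_+(s_j-t_i)+\sum_{l\ne j}\phi_-(s_j-s_l).\end{aligned} \tag{7}$$

The function $\Theta$ is nonincreasing. At an integer $q$ it equals $\sum_{q'\ge q}\theta_{q'}=m-\frac12(g+h)(q)$. Therefore

$$\Theta(t)=m-\tfrac12(g+h)(t)+O(1)\qquad\text{on }[0,n+m].$$

The functions $\phi_\pm$ are positive and decrease with $|x|$. Their integrals over $\mathbb R$ are $\pi^2/6$ and $\pi^2/3$, respectively.

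Consider one of the sums in (7), centered at $t$. In each cell, set aside the nearest node on each side of $t$, and any node equal to $t$. By separation and exponential decay, the terms set aside total $O(\ln n)$. Every other term is at most the average of $\phi_\pm(t-x)$ over the adjacent gap on the side toward $t$. These terms therefore total at most

$$\sum_qd_q\int_q^{q+1}\phi_\pm(t-x)\,dx\le\frac{(g-h)(t)}{\pi^2}\int_{\mathbb R}\phi_\pm+O(1).$$

Here we used $d_q\le(g-h)(t)/\pi^2+3+|t-x|$ for $x\in[q,q+1]$. The two sums in each line of (7) thus total at most $\frac12(g-h)(t)+O(\ln n)$. This proves property 1, and it also gives $\sum_jw_j\le n^C$.

To obtain property 3, add one pair $a_*=Qe^{n+m}$, $b_*=Q^2e^{n+m}$, where $Q$ is a sufficiently large fixed power of $n$. Each old $w_j$ is multiplied by at most $1/(Q-1)$, and each old $v_i$ by at most $3Q$. The old $a_i$ and $b_j$ sum to $O(ne^{n+m})$, so

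$$w_*=1+O(n/Q),\qquad v_*=(1+Q)(1+O(n/Q)).$$

Hence property 3 holds. Since $h(\ln a_*)=m+\ln Q$, properties 1 and 2 persist with a larger $C$. □

### C. An Extremal Solution

**Proposition 2.** *For all integers $n\ge2$ and $m\ge0$, equation (3) has a solution of size $k\ge(nm+n^2/4)/\pi^2$ with $A,B\succ0$ and*

$$\operatorname{rank}W=1,\qquad \|W\|\le2e^m,\qquad \|A\|\le n^Ce^n,\qquad \|B\|\le2 .$$

*Proof.* Use the nodes of Lemma 2, and let $A_0=\operatorname{diag}(a_i)$ and $B_0=\operatorname{diag}(b_j)$. For a number $\epsilon>0$ chosen below, put

$$x_i=e^{g(t_i)/2},\qquad z_j=\epsilon e^{m/2}\sqrt{w_j},\qquad G_{ij}=x_i\,\frac{b_j}{a_i+b_j}\,z_j .$$

Then

$$G+A_0GB_0^{-1}=xz^{\mathsf T}. \tag{8}$$

The classical formulas for the inverse of a Cauchy matrix and for its row sums give

$$|(G^{-1})_{ji}|=\frac{w_j}{z_j}\,\frac{a_i}{a_i+b_j}\,\frac{v_i}{x_i},\qquad |(G^{-1}x)_j|=\frac{w_j}{z_j}. \tag{9}$$

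Since $g$ is nondecreasing and 1-Lipschitz,

$$e^{g(t_i)/2}\frac{b_j}{a_i+b_j}\le e^{g(s_j)/2}\Omega_{ij},\qquad e^{g(s_j)/2}\frac{a_i}{a_i+b_j}\le e^{g(t_i)/2}\Omega_{ij}.$$

Property 1 of Lemma 2 now yields

$$G_{ij}\le\epsilon n^Ce^{g(s_j)}\Omega_{ij},\qquad |(G^{-1})_{ji}|\le\epsilon^{-1}n^Ce^{-h(t_i)}\Omega_{ij}.$$

By the Schur test, $\|\Omega\|\le n^C$. Recall that $g(s)\le\min\{s,m\}$. Taking $\epsilon$ to be a suitable fixed negative power of $n$, we obtain an absolute constant $C_1\ge0$ such that

$$\|G\|\le e^m/3,\qquad G^{\mathsf T}G\preceq B_0^2,\qquad GG^{\mathsf T}\succeq n^{-C_1}\operatorname{diag}(e^{2h(t_i)}). \tag{10}$$

Let $G=U\Gamma V^{\mathsf T}$ be a singular value decomposition. Define $\Sigma\succ0$ by $\Sigma(\Sigma+I)=\Gamma^2$, and put $P=\Sigma+I$. Multiplying (8) by $\Sigma^{-1/2}U^{\mathsf T}$ on the left and by $VP^{1/2}$ on the right gives (3), with

$$\begin{aligned}A&=\Sigma^{-1/2}U^{\mathsf T}A_0U\Sigma^{-1/2},\qquad B=P^{1/2}V^{\mathsf T}B_0^{-1}VP^{1/2},\\ W&=P^{1/2}V^{\mathsf T}(G^{-1}x)z^{\mathsf T}VP^{1/2}.\end{aligned}$$

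It remains to bound the three norms.

Since $\Sigma\preceq\Gamma$, we have $\|P\|\le\frac43e^m$. By (9), $\|G^{-1}x\|\|z\|=\sum_jw_j\le\frac32$. Hence $\|W\|\le2e^m$.

The square root is operator monotone, so (10) gives $\Sigma\preceq\Gamma\preceq V^{\mathsf T}B_0V$. Also $I\preceq V^{\mathsf T}B_0V$. Thus $P\preceq2V^{\mathsf T}B_0V$, which means $\|B\|\le2$.

Finally, let $c=2n^{C_1}e^n$. We have $e^{2h(t_i)}=\max\{\nu_i^2,\nu_i\}$ with $\nu_i=a_ie^{-n}$. So (10) gives $GG^{\mathsf T}\succeq(A_0/c)^2+A_0/c$, and therefore

$$(\Sigma+\tfrac12I)^2=\Gamma^2+\tfrac14I\succeq(U^{\mathsf T}A_0U/c+\tfrac12I)^2 .$$

Taking square roots gives $\Sigma\succeq U^{\mathsf T}A_0U/c$. Hence $\|A\|\le c$. □

### D. Realization on a Graph

*Proof of Theorem 1.* The upper bound is Proposition 1. For the lower bound we may assume that $\kappa$ is large.

Let $c=n^Ce^n$ be the bound on $\|A\|$ in Proposition 2. Choose $n=\ell-O(\ln\ell)$ such that $1+4c\le\kappa$, and let $m=\lfloor\ln(\rho/2)\rfloor$. Take the direct sum of $r$ copies of the solution in Proposition 2, and denote it again by $(\Sigma,A,B,W)$. Its size is at least $(1-O(\ell^{-1}\ln\ell))\mathcal R_0$. Moreover, $\operatorname{rank}W=r$ and $\|W\|\le\rho$.

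Since $I\in\partial\|\Sigma\|_*$, the matrix $\Sigma$ minimizes

$$\tfrac12\|X-W\|_F^2+\tfrac12\langle X,AXB\rangle+\|X\|_* .$$

By strong convexity, the minimizer depends continuously on $A,B\succeq0$. Thus the minimizer $X'$ is still invertible for every sufficiently close pair $A',B'\succeq0$.

Let $L$ be the Laplacian of the unweighted path, and set $\alpha=c/4$ and $\mu=1$. Then $1+\alpha\|L\|\|T\|\le\kappa$. As $N,M\to\infty$, the eigenvalues of $\alpha L$ and $T$ become dense in $[0,c]$ and $[0,4]$, respectively. For large $N$ and $M$ we can therefore find such a close pair $A',B'$, and matrices $U_0,V_0$ with orthonormal columns, for which

$$\alpha LU_0=U_0A',\qquad TV_0=V_0B'.$$

For the data $Y=U_0WV_0^{\mathsf T}$, the matrix $U_0X'V_0^{\mathsf T}$ satisfies (2). It has the required rank. □

**Remark 1.** *When $\Sigma$ is small, (3) says that a product of three positive definite matrices is close to $-I$, up to a term of low rank. Ballantine [8] showed that such a product cannot equal $-I$. The term $r\ln^2\kappa/(4\pi^2)$ can be read as a quantitative form of this obstruction.*

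## IV. Noisy and Incomplete Data

### A. Noisy Data

Noise makes $Y$ full-rank, so (5) is no longer available. A global argument still gives the correct order.

**Theorem 2.** *Let the data be complete, with $Y=Y_0+E$ and*

$$\operatorname{rank}Y_0\le r,\qquad \|Y_0\|_F\le\sqrt r\,\rho\mu,\qquad \|E\|\le(1-\delta)\mu,$$

*where $r\geq1$, $\rho\ge1$, and $0<\delta\le1$. Then*

$$\operatorname{rank}X^*\le Cr\ln(\kappa/\delta)\ln(\kappa\rho/\delta).$$

*Proof.* Take $\mu=1$, and write $W=W_0+W_1$ in (3) according to the splitting of $Y$. Rescale $A$ and $B$ so that both have norm at most $\sqrt\kappa$. Let $\epsilon=\delta/(20\sqrt\kappa)$. We use the identity

$$(1+\epsilon^2)(\Sigma+A\Sigma B)=(I-\epsilon A)\Sigma(I-\epsilon B)+(A+\epsilon I)\Sigma(B+\epsilon I).$$

It shows that $\Sigma+A'\Sigma B'+H$ has rank at most $r$, where

$$\begin{aligned}A'&=(I-\epsilon A)^{-1}(A+\epsilon I),\qquad B'=(B+\epsilon I)(I-\epsilon B)^{-1},\\ H&=(1+\epsilon^2)(I-\epsilon A)^{-1}(I-W_1)(I-\epsilon B)^{-1}.\end{aligned}$$

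The spectra of $A'$ and $B'$ lie in $[\epsilon,2\sqrt\kappa]$. The matrix $H/(1+\epsilon^2)$ differs from $I-W_1$ by at most $2((1-\delta/20)^{-2}-1)\le\delta/2$ in norm. Hence $y^{\mathsf T}Hy\ge\frac\delta2\|y\|^2$ for all $y$.

Put $s=\delta/(4\sqrt\kappa)$ and

$$G=A'^{-1/2}B'^{1/2},\qquad S_1=A'^{1/2}\Sigma A'^{1/2}+sI,\qquad S_2=B'^{-1/2}(\Sigma+H)B'^{-1/2}-sI.$$

These matrices have the following properties.

- The matrix $S_1G+GS_2$ has rank at most $r$.
- The condition number of $G$ is at most $40\kappa/\delta$.
- We have $S_1\succeq sI$ and $S_2+S_2^{\mathsf T}\succeq0$.
- By (4), all but at most $r$ eigenvalues of $S_1$ lie in $[s,2^qs]$, where $q=\lceil\log_2(9\kappa\rho/\delta)\rceil$.

We now use the alternating direction argument that underlies [5]. For $p>0$, let $c_p(S)=(S-pI)(S+pI)^{-1}$. Then $\|c_p(S_1)\|\le1$, $\|c_p(S_2)\|\le1$, and

$$G-c_p(S_1)Gc_p(S_2)=2p(S_1+pI)^{-1}(S_1G+GS_2)(S_2+pI)^{-1}.$$

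The right-hand side has rank at most $r$. The first property above is inherited by $c_p(S_1)Gc_p(S_2)$, so the step can be repeated.

Let $f=\prod_{j=0}^{q-1}c_{2^js}$. Then $|f|\le1/3$ on $[s,2^qs]$, and $G-f(S_1)^nGf(S_2)^n$ has rank at most $nqr$. If $k>(nq+1)r$, it follows that

$$\sigma_{(nq+1)r+1}(G)\le3^{-n}\|G\|.$$

This is impossible once $3^n>40\kappa/\delta$. Taking the least such $n$ proves the theorem. □

**Remark 2.** *For fixed $\delta$ and $\rho\ge2$, Theorem 1 shows that this order cannot be improved.*

### B. Missing Entries

Let $\mathcal H(X)=J\circ X+\alpha LXT$, and let $\lambda$ be its smallest eigenvalue. Testing on a constant matrix gives $\lambda\le1$. The recovery condition (25) of [1] implies $\lambda>0$, and this is the only part of that condition that we need.

Following [12], we use the factorization norm $\gamma_2(X)$. It is the minimum, over factorizations $X=PQ^{\mathsf T}$, of the largest row norm of $P$ times the largest row norm of $Q$. The following facts are standard [11], [12]:

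$$\begin{gathered}\gamma_2(X)\le\sqrt{\operatorname{rank}X}\,\max_{i,j}|X_{ij}|,\qquad \|F\circ X\|\le\|F\|\gamma_2(X),\\ \gamma_2(F_1XF_2^{\mathsf T})\le\|F_1\|_\infty\|F_2\|_\infty\gamma_2(X).\end{gathered}$$

Allowing complex factors does not change $\gamma_2$ on real matrices.

**Lemma 3.** *Let $L'$ be a graph Laplacian, and let $X_1+L'X_1T=X_0$. Then $\gamma_2(X_0-X_1)\le C\ln(2+\|L'\|)\,\gamma_2(X_0)$.*

*Proof.* Let $\mathcal C$ be the positively oriented boundary of the sector $|\arg z|\le\pi/4$. Cauchy's formula, applied in eigenbases of $L'$ and $T$, gives

$$X_0-X_1=\frac1{2\pi i}\int_{\mathcal C}zL'(I+zL')^{-1}\,X_0\,T(zI-T)^{-1}\,\frac{dz}z .$$

On $\mathcal C$, the matrix $I+zL'$ is diagonally dominant with margin at least $\cos(\pi/4)$. Thus $\|(I+zL')^{-1}\|_\infty\le\sqrt2$. Since $\|L'\|_\infty\le2\|L'\|$, we get

$$\|zL'(I+zL')^{-1}\|_\infty\le C\min\{1,|z|\|L'\|\}.$$

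By even reflection, $\|(zI-T)^{-1}\|_\infty$ is at most the $\ell_1$ norm of the corresponding resolvent kernel on $\mathbb Z$. That kernel is $\zeta^{|j|}/(\zeta-\zeta^{-1})$, where $z=2-\zeta-\zeta^{-1}$ and $|\zeta|<1$. As $z\to0$ along $\mathcal C$, both $1-|\zeta|$ and $|\zeta-\zeta^{-1}|$ have order $|z|^{1/2}$. As $z\to\infty$, we have $|\zeta|\sim1/|z|$. So the $\ell_1$ norm is at most $C/|z|$, and

$$\|T(zI-T)^{-1}\|_\infty\le C\min\{1,1/|z|\}.$$

Integrating the product of the two bounds proves the lemma. □

**Theorem 3.** *Let $Y=J\circ X_0+E$, where $E=J\circ E$ and $\operatorname{rank}X_0\le r$ with $r\geq1$. Suppose that $\lambda>0$ and that, for some $p\in(0,1]$ and a sufficiently large absolute constant $C_0$,*

$$\mu\ge C_0\Big(\|E\|+\ln(\kappa/p)\,\|J-p\mathbf 1\mathbf 1^{\mathsf T}\|\,\gamma_2(X_0)\Big). \tag{11}$$

*Then*

$$\operatorname{rank}X^*\le\frac{Cr}\lambda\,\Lambda^4,\qquad \Lambda=\ln\Big(\frac\kappa{p\lambda}\Big(1+\frac{\|X_0\|_F}\mu\Big)\Big).$$

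*Proof.* Let $X_1$ solve $X_1+(\alpha/p)LX_1T=X_0$. Then $\|X_1\|_F\le\|X_0\|_F$. By Lemma 1, a truncated singular value decomposition $\bar X$ of $X_1$, of rank at most some $R$ with $1\le R\le Cr\Lambda^2$, satisfies $\|X_1-\bar X\|_F\le\mu/(8\kappa)$.

With $\Delta=X^*-\bar X$, condition (2) becomes

$$\mathcal H(\Delta)+\mu Z=E':=E+(J-p\mathbf 1\mathbf 1^{\mathsf T})\circ(X_0-X_1)+\mathcal H(X_1-\bar X). \tag{12}$$

Since $\|\mathcal H\|\le\kappa$, Lemma 3 and (11) give $\|E'\|\le\mu/2$.

We next apply the standard decomposition of [10]. Let $\Delta_2$ be the projection of $\Delta$ onto the orthogonal complements of the column and row spaces of $\bar X$, and let $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}\Delta_1\le2R$ and

$$\langle Z,\Delta\rangle\ge\|X^*\|_*-\|\bar X\|_*\ge\|\Delta_2\|_*-\|\Delta_1\|_* .$$

For $\eta=\langle\Delta,\mathcal H(\Delta)\rangle$, equation (12) therefore gives

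$$\eta\le\tfrac32\mu\|\Delta_1\|_*\le\tfrac32\mu\sqrt{2R\eta/\lambda}.$$

Hence $\eta\le\frac92\mu^2R/\lambda$.

The matrix $F=\lambda\Delta-J\circ\Delta$ satisfies $\|F\|_F^2\le4\eta\le18\mu^2R/\lambda$. It thus has at most $288R/\lambda$ singular values above $\mu/4$. Rewrite (12) as

$$\lambda X^*+\alpha LX^*T+\mu Z=\lambda\bar X+\alpha L\bar XT+F+E'.$$

The right-hand side has the form $Y_0+E''$, where

$$\operatorname{rank}Y_0\le r':=\lceil290R/\lambda\rceil,\qquad \|Y_0\|_F\le\kappa\|X_0\|_F+\mu\sqrt{r'},\qquad \|E''\|\le\tfrac34\mu.$$

So $\lambda X^*$ is the minimizer for the complete data $Y_0+E''$ with smoothing weight $\alpha/\lambda$. Theorem 2, with condition number bound $\kappa/\lambda$ and $\delta=1/4$, gives $\operatorname{rank}X^*\le Cr'\Lambda^2$. □

**Remark 3.** *Theorem 3 is deterministic, and its hypotheses are natural for random masks. Suppose that entries are sampled independently at rate $p\ge\ln(N+M)/(N+M)$. Then $\|J-p\mathbf 1\mathbf 1^{\mathsf T}\|\le C\sqrt{p(N+M)}$ with high probability [13].*

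*The matrix Chernoff bound [14] gives $\lambda\ge p/2$ with high probability whenever every diagonal entry of $(pI+\alpha T\otimes L)^{-1}$ is at most $1/(C\ln(NM))$. For a connected graph, these entries decrease to $(N+M-1)/(pNM)$ as $\alpha\to\infty$.*

## V. The Factored Problem

For complete data, let $f$ be the sum of the first two terms of (1). Consider

$$\Phi(P,Q)=f(PQ^{\mathsf T})+\tfrac\mu2(\|P\|_F^2+\|Q\|_F^2),\qquad P\in\mathbb R^{N\times d},\ Q\in\mathbb R^{M\times d}.$$

**Corollary 1.** *Let the data be complete. Assume either the hypotheses of Theorem 1 with $d>(1+C/\sqrt\ell)\mathcal R_0$, or those of Theorem 2 with $d>Cr\ln(\kappa/\delta)\ln(\kappa\rho/\delta)$. Then every second-order critical point of $\Phi$ satisfies $PQ^{\mathsf T}=X^*$.*

*Proof.* Write $F=\nabla f(PQ^{\mathsf T})$. Stationarity means $FQ=-\mu P$ and $F^{\mathsf T}P=-\mu Q$. Hence $P^{\mathsf T}P=Q^{\mathsf T}Q$, and we can write

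$$P=U\Sigma^{1/2}O^{\mathsf T},\qquad Q=V\Sigma^{1/2}O^{\mathsf T},$$

where $U,V,O$ have $k$ orthonormal columns. Then $FV=-\mu U$ and $F^{\mathsf T}U=-\mu V$, which gives (3) after scaling. The proofs of Proposition 1 and Theorem 2 use only (3), so $k<d$.

We finish with the usual rank-deficiency argument [15]. Take a unit vector $c$ with $Pc=Qc=0$. For unit vectors $u$ and $v$,

$$\Phi(P+tuc^{\mathsf T},Q+tvc^{\mathsf T})=\Phi(P,Q)+t^2(u^{\mathsf T}Fv+\mu)+o(t^2).$$

Second-order criticality gives $\|F\|\le\mu$. Hence $-F/\mu\in\partial\|PQ^{\mathsf T}\|_*$, which is (2). □

**Remark 4.** *The first threshold is asymptotically exact. At any width below $\mathcal R(r,\kappa,\rho)$, some admissible $X^*$ cannot be represented at all.*

## VI. Comparison with Related Models

### A. Separate Spatial and Temporal Smoothness

The model of [16] penalizes $\operatorname{tr}(X^{\mathsf T}LX)$ and $\|XD\|_F^2$ separately. With complete data and a nuclear norm penalty, its reduced equation is

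$$\Sigma+I+A\Sigma+\Sigma B=W.$$

Taking the trace gives $\operatorname{rank}X^*\le\|Y\|_*/\mu\le r\rho$, whatever the smoothing weights are. The unbounded growth in Theorem 1 at fixed $\rho$ therefore comes from the product form of differential smoothness.

### B. General Quadratic Penalties

A polylogarithmic rank bound cannot follow from the condition number alone. Let $\alpha\ge1$, and let $S$ be a cyclic shift of large order. Replace $X+\alpha LXT$ by

$$X+\alpha(2X-SXS^{\mathsf T}-S^{\mathsf T}XS).$$

This operator has three Kronecker terms instead of two, and its spectrum lies in $[1,1+4\alpha]$.

Take $\mu=1$, $n=\lfloor\sqrt\alpha\rfloor$, and $\omega>0$ with $\cosh\omega=1+1/(2\alpha)$. Let $X$ be diagonal, with $X_{jj}=\cosh(\omega(n-|j|))-1$ for $|j|\le n$ and zeros elsewhere. Let $Z$ be diagonal, with entries $1$ for $|j|<n$, $1/2$ for $|j|=n$, and $0$ elsewhere. Direct substitution verifies the optimality condition for

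$$Y=\rho\,e_0e_0^{\mathsf T},\qquad \rho=2\alpha\sinh\omega\,\sinh(n\omega)=O(\sqrt\alpha).$$

The minimizer has rank $2n-1$, which is of the order of the square root of the condition number.

## VII. Conclusions

For complete data of rank at most $r$ and norm at most $\rho\mu$, with $\rho\ge2$, the worst-case rank of the LRDS output is asymptotically

$$\frac r{\pi^2}\ln\kappa\,\Big(\ln\rho+\frac14\ln\kappa\Big).$$

The same quantity is the asymptotic width threshold for solving the factored problem in the worst case. The order is unchanged by noise whose norm stays below $\mu$ by a fixed margin.

The leading constant has been determined only for noiseless complete data. With missing entries we have proved an upper bound under (11) and $\lambda>0$, and we do not know whether its factors $1/\lambda$ and $\Lambda^4$ can be reduced.
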